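\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\operatorname{Sc}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Yh}{\widehat{Y}}

\title{Random Walks and Halving:\\ Simpler Solvers for Connection Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kyng, Lee, Peng, Sachdeva and Spielman on solving equations in connection Laplacians and, more generally, in block diagonally dominant matrices. As in their work, the block size is fixed and we count exact arithmetic operations. With high probability, our algorithm preprocesses a matrix with $n$ block rows and $m$ nonzero blocks in $O(m\log n+n\log^{2+o(1)}n)$ work and $n^{o(1)}$ depth. It then solves any consistent system to accuracy $\eps$ in $O((m+n\log^{1+o(1)}n)\log(1/\eps))$ work and $O(\log^2n\log\log n\log(1/\eps))$ depth.

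The algorithm samples short random walks and recursively discards half of the edges. It uses no expanders or repeated squaring, and the only matrix concentration result we need is the matrix Chernoff bound. Combined with a known sparsification theorem, the same framework gives their linear-sized approximate Cholesky factorization.
\end{abstract}

\section{Introduction}

We reprove the two main theorems of Kyng, Lee, Peng, Sachdeva and Spielman \cite{KLPSS}, with the bounds stated there. Their solver repeatedly eliminates a constant fraction of the variables and replaces the Schur complement by a sparse approximation. Most of their proof goes into computing that approximation. It uses iterated squaring \cite{PS}, a separate final squaring step, and sparsifiers for two families of weighted cliques. The latter are built from Ramanujan graphs and a theorem on primes in arithmetic progressions, and are transferred to block matrices through graph lifts. Two changes let us drop all of this.
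\begin{enumerate}
\item We approximate a Schur complement by sampling random walks of bounded length. The analogous method for graph Laplacians rests on the triangle inequality for effective resistance, which fails in our setting. A weaker inequality, with a three-line proof, bounds both the size of each sample and the effect of ignoring long walks.
\item We obtain sampling probabilities by recursing on a random half of the edges, and we keep halving until there are far fewer edges than vertices. Most vertices are then isolated, so the problem has shrunk at no cost. After the top level this takes only $O(\log\log n)$ halvings, and the running time is a geometric series.
\end{enumerate}

The closest simplifications of \cite{KLPSS} that we know have weaker bounds. Kyng and Sachdeva \cite{KS} analyze randomized Gaussian elimination for Laplacians with a matrix martingale. In an appendix they sketch a sequential extension to block diagonally dominant matrices, which uses recursive sparsification and takes time $O(m\log^3n+n\log^5n)$. Sachdeva and Zhao \cite{SZ} replace the expanders by random walks. Their solver has polylogarithmic depth, but it is for graph Laplacians only and needs $O(m\log^3n\log\log n)$ or $O((m+n\log^5n)\log n\log\log n)$ work for constant accuracy.

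Many of our ingredients are borrowed. Chains of Schur complements, elimination of nearly independent sets, the Jacobi splitting, decreasing error tolerances, and recursion in phases all come from \cite{LPS,KLPSS}. Our proof of Theorem~\ref{thm:cholesky} is essentially theirs, with a shorter error analysis. Growing a walk in both directions from a sampled edge goes back to \cite{CCLPT}, and was applied to Schur complements of Laplacians in \cite{DPPR,DGGP,SZ}. Carrying leverage score bounds through elimination is from \cite{KS}. Estimating leverage scores by repeated halving is due to Cohen et al.\ \cite{CLMMPS}; we prove the version we need by adapting an argument from learning theory \cite{ACSZ}. Our contributions are the walk sampler for block matrices (Lemma~\ref{lem:walk}) and the recursion that lets it attain the full bounds.

\subsection{Connection Laplacians and Block DD Matrices}

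Fix an integer $r\ge1$; hidden constants may depend on it. We consider Hermitian matrices $M$ made of blocks $M_{uv}\in\mathbb{C}^{r\times r}$, indexed by a set $V$ of vertices. Write $\|\cdot\|$ for the Euclidean or operator norm.

\begin{definition}
$M$ is \emph{block diagonally dominant} (bDD) if $M_{vv}\succeq\sum_{u\ne v}\|M_{vu}\|\,I$ for all $v\in V$.
\end{definition}

The main example is a connection Laplacian, whose quadratic form is $\sum_{uv}w_{uv}\|x_u-A_{uv}x_v\|^2$ with $w_{uv}\geq 0$ and $A_{uv}$ unitary.

We write $A\approx_\eps B$ if $e^{-\eps}B\preceq A\preceq e^{\eps}B$, and $\|x\|_M=(x^*Mx)^{1/2}$. If $Mx=b$, then $\tilde x$ is an \emph{$\eps$-approximate solution} when $\|\tilde x-x\|_M\le\eps\|x\|_M$. Arithmetic is exact. Spectral decompositions of $r\times r$ blocks, and draws of uniform or Gaussian random numbers, have unit cost. The following are Theorems 1.2 and 1.3 of the arXiv version of \cite{KLPSS}.

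\begin{theorem}[Sparsified Multigrid]\label{thm:main}
Let $M$ be bDD, with $n$ block rows and $m$ nonzero blocks. With high probability, a randomized algorithm builds a solver for $M$ using $O(m\log n+n\log^{2+o(1)}n)$ work and $n^{o(1)}$ depth. For every $b$ in the range of $M$ and every $0<\eps\le1/2$, this solver returns an $\eps$-approximate solution of $Mx=b$ using $O((m+n\log^{1+o(1)}n)\log(1/\eps))$ work and $O(\log^2n\log\log n\log(1/\eps))$ depth.
\end{theorem}

\begin{theorem}[Sparsified Cholesky]\label{thm:cholesky}
Let $M$ be bDD, with $n$ block rows. In deterministic polynomial time one can find an ordering of the vertices, a diagonal matrix $D\succeq0$, and a unit upper triangular matrix $U$ with $O(n)$ nonzero blocks, such that in this ordering
\[
U^*DU\approx_{3/4}M .
\]
Systems in $U$ and $U^*$, and consistent systems in $D$, can be solved with $O(n)$ work and $O(\log^2n)$ depth.
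\end{theorem}

The reordering and the conjugate transpose are implicit in \cite{KLPSS}. We allow $M$ to be singular, and need no bound on its smallest nonzero eigenvalue.

Section~\ref{sec:overview} states four lemmas and the algorithm that combines them. The appendices contain the complete proofs.

\section{Background}

Throughout, $n$ is the number of block rows of the original input, and we assume that it exceeds a large constant. \emph{With high probability} means with probability at least $1-n^{-a}$, for any constant $a$ fixed in advance. We use parallel sorting and prefix sums freely. We abbreviate $x^*Yx$ to $Y(x)$, and pad matrices with zeros when needed.

For a contraction $A$, that is, an $r\times r$ matrix with $\|A\|\le1$, let
\[
q_A(y,z)=\|y\|^2+\|z\|^2-2\re\,y^*Az,\qquad\text{so that}\qquad 0\le q_A(y,z)\le2\|y\|^2+2\|z\|^2 .
\]
A \emph{network} is a matrix together with a decomposition
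\[
M=X+\sum_{e\in E}Y_e,\qquad Y_e(x)=w_e\,q_{A_e}(x_u,x_v)\quad\text{for }e=(u,v),\ u\ne v .
\]
Here $X$ is block diagonal with blocks $X_v\succeq0$, each $w_e$ is positive, and each $A_e$ is a contraction. Parallel edges are allowed. An edge traversed backwards carries $A_e^*$, which gives the same $Y_e$. Let $d_v$ be the total weight of the edges at $v$, so that $M_{vv}=X_v+d_vI$. Every network is bDD. Conversely, a bDD matrix becomes a network if we give each nonzero off-diagonal pair the weight $w=\|M_{uv}\|$ and the contraction $-M_{uv}/w$.

An isolated vertex $v$ contributes a direct summand $X_v$. To \emph{set it aside} is to record $X_v$ and delete $v$. In the lemmas, $\nu\le n$ and $m\le n^{O(1)}$ denote the numbers of vertices and edges of the network at hand.

Let $V$ be the disjoint union of $F$ and $C$, with $M_{FF}$ invertible. The Schur complement $S=\Sc(M,F)=M_{CC}-M_{CF}M_{FF}^{-1}M_{FC}$ satisfies
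\begin{equation}\label{eq:energy}
M(x)=\|x_F-h\|_{M_{FF}}^2+S(x_C),\qquad\text{where }h=-M_{FF}^{-1}M_{FC}x_C .
\end{equation}
In particular, $S(x_C)=\min_{x_F}M(x)$.

We quote two theorems. The first is used only for Theorem~\ref{thm:main}, and the second only for Theorem~\ref{thm:cholesky}.

\begin{theorem}[Matrix Chernoff, {\cite[Theorem 1.1]{Tropp}}]\label{thm:chernoff}
Let $Z_1,\dots,Z_N$ be independent random positive semidefinite matrices of order $d$, let $X\succeq0$ be fixed, and put $\Sigma=X+\sum_j\E Z_j$. If $Z_j\preceq R\Sigma$ always, then for $0<\delta<1$,
\[
(1-\delta)\Sigma\preceq X+\textstyle\sum_jZ_j\preceq(1+\delta)\Sigma
\]
with probability at least $1-2d\exp(-\delta^2/(3R))$.
\end{theorem}

To get this form from the usual one, normalize $\Sigma$ to the identity on its range and split $X$ into many equal deterministic summands.

\begin{theorem}[{\cite[Theorem 3]{dCSHS}}]\label{thm:bss}
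Given Hermitian positive semidefinite matrices $B_1,\dots,B_m$ of order $d$ with sum $B$, and $0<\eps<1$, a deterministic algorithm finds in $O(md^3/\eps^2)$ time weights $y_j\ge0$, of which $O(d/\eps^2)$ are nonzero, such that $B\preceq\sum_jy_jB_j\preceq(1+\eps)B$.
\end{theorem}

\section{Overview of the algorithms}\label{sec:overview}

Let $\ell(\eps)=\lceil\log_2(c_0/\eps)\rceil$, where $c_0\ge4$ is an absolute constant chosen in Appendix~\ref{app:walk}. For $j\ge0$ put
\[
\eps_j=\frac1{10(j+1)^2},\qquad \ell_j=\ell(\eps_j)=O(\log(j+2)).
\]
Note that $\ln(3/2)+2\sum_{j\ge0}\eps_j<3/4$.

\subsection{Schur Complement Chains}

For $F\subseteq V$, let $d_v^F$ be the weight of the edges from $v$ to $F$. We call $F$ \emph{light} if $d_v^F\le d_v/5$ for all $v\in F$. If $F$ is light and no vertex is isolated, then $M_{FF}$ is invertible (see Appendix~\ref{app:bdd}).

\begin{definition}
A \emph{chain} for a network $M$ is a list of steps $(M_j,F_j)$, labelled by strictly increasing integers $j\ge0$ that need not be consecutive. Each $F_j$ is light in $M_j$. The first network is $M$ with its isolated vertices set aside. The network following $M_j$ is some network $M_j'\approx_{\eps_j}\Sc(M_j,F_j)$ with its isolated vertices set aside. After the last step, no vertex remains.
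\end{definition}

\begin{lemma}\label{lem:chain}
Given a chain for $M$, order the vertices by the time of their removal. The chain determines a block diagonal $D\succeq0$ and a unit upper triangular $U$ such that
\[
U^*DU\approx_\gamma M,\qquad \gamma=\ln(3/2)+2\textstyle\sum_j\eps_j<3/4,
\]
where $j$ ranges over the labels of the chain. Moreover:
\begin{enumerate}
\item[(a)] If $M_j$ has $m_j$ edges, then $U^{-1}$ and $U^{-*}$ can be applied with $O(\nu+\sum_j\ell_jm_j)$ work and $O((1+\sum_j\ell_j)\log n)$ depth.
\item[(b)] If each vertex of $F_j$ meets at most $g$ edges of $M_j$, then its row of $U-I$ has at most $(g+1)^{\ell_j}$ nonzero blocks. The other rows of $U-I$, those of vertices set aside, are zero.
\end{enumerate}
\end{lemma}

\subsection{Choosing $F_j$: light sets}

\begin{lemma}\label{lem:light}
In a network without isolated vertices, every $V'\subseteq V$ contains a light set of size at least $|V'|/40$. One can find such a set deterministically in polynomial time, or with high probability in $O(m\log n)$ work and polylogarithmic depth.
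\end{lemma}

These two lemmas already lead to Theorem~\ref{thm:cholesky}. We compute each Schur complement exactly, sparsify it with Theorem~\ref{thm:bss}, and choose the next light set among the vertices that meet few edges. Appendix~\ref{app:linear} does the counting.

\subsection{Vertex Sparsification by Random Walks}

A \emph{certificate} for a network $M$ is a list of numbers $\tau_e\geq 0$ with $Y_e\preceq\tau_eM$ for all edges $e$. Its \emph{mass} is $\sum_e\tau_e$. It stays valid when isolated vertices are set aside. Our main lemma performs one elimination and passes a certificate on to the next.

\begin{lemma}\label{lem:walk}
Let $M$ be a network without isolated vertices, given with a certificate of mass $\tau\le n^{O(1)}$. Let $F$ be light, $1/n\le\eps\le1/2$, and $\ell=\ell(\eps)$. The procedure $\textsc{WalkSchur}(M,F,\eps)$ returns a network $M'$ on $V\setminus F$ with at most
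\[
N=O\big(\ell(\tau+\nu)\eps^{-2}\log n\big)
\]
edges, using $O((m+\ell N)\log n)$ work and polylogarithmic depth. With high probability, $M'\approx_\eps\Sc(M,F)$ and the procedure also returns a certificate for $M'$ of mass at most $4\ell(\tau+\nu)$.
\end{lemma}

For graph Laplacians, the triangle inequality for effective resistance keeps the mass from growing \cite{KS,SZ}. It is false for bDD matrices. For example, the resistances $R_{uv}=(\mathbf 1_u-\mathbf 1_v)^*M^{-1}(\mathbf 1_u-\mathbf 1_v)$ of
\[
M=\begin{pmatrix}2&-1&1\\-1&3&-1\\1&-1&2\end{pmatrix}
\]
are $R_{12}=R_{23}=6/7$ and $R_{13}=2$. We therefore let the mass grow, and compute a fresh certificate from time to time.

\subsection{Certificates by undersampling}

\begin{lemma}\label{lem:certify}
Let $H$ be obtained from a network $M$ by keeping $X$ and a uniformly random set of $\lfloor m/2\rfloor$ edges. Given a chain for $H$, with high probability we can compute a certificate for $M$ of mass $O(\nu+\log n)$. This takes $O(\log n)$ applications of the matrix $U^{-1}$ of that chain, together with $O((m+\nu)\log n)$ work and polylogarithmic depth.
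\end{lemma}

\subsection{The main algorithm}

Put
\[
\lambda=\log\log n,\qquad k=\lceil\sqrt\lambda\,\rceil,\qquad\beta=39/40,\qquad n_i=\beta^in .
\]
The following procedure takes a multiple $i$ of $k$, called its \emph{level}, and a network with at most $n_i$ vertices. It returns a chain whose labels are at least $i$. We start it at level $0$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
$\textsc{Construct}(M,i)$
\begin{enumerate}
\item Set aside the isolated vertices. If no vertex remains, return the empty chain.
\item If $M$ has at most $n_{i+k}/2$ edges, return $\textsc{Construct}(M,i+k)$.
\item Form $H$ from a random half of the edges, as in Lemma~\ref{lem:certify}. Use the chain $\textsc{Construct}(H,i)$ to compute a certificate for $M$, and then discard that chain.
\item For $j=i,\dots,i+k-1$, as long as vertices remain:
\begin{enumerate}
\item find a light set $F_j$ containing at least $1/40$ of the vertices, and record $(M,F_j)$ as step $j$;
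\item replace $M$ and its certificate by the output of $\textsc{WalkSchur}(M,F_j,\eps_j)$, and set aside the isolated vertices.
\end{enumerate}
\item Return the recorded steps, followed by $\textsc{Construct}(M,i+k)$.
\end{enumerate}
\end{minipage}}
\end{center}

The choice of $k$ meets two requirements. First, $k$ eliminations inflate the mass by a factor $\lambda^{O(k)}=\log^{o(1)}n$, which we can afford. Second, each level after the first multiplies the number of calls by $O(\lambda)$ but multiplies the number of vertices by $\beta^k=o(1/\lambda)$. So the work decreases geometrically from level to level. Appendix~\ref{app:recursion} makes this precise and proves Theorem~\ref{thm:main}.

\section{Summary}

The bounds of \cite{KLPSS} can be reached by random sampling alone. Walks give the Schur complements, and halving gives the probabilities with which to sample the walks. Allowing contractions on the edges lets one formula handle both unitary connections and arbitrary diagonal blocks.

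We have not optimized the lower order terms. Our factor $\log^{o(1)}n$ is $\exp(O(\sqrt\lambda\log\lambda))$, which is larger than the one in the original proof. We also make no claim about finite precision arithmetic.

\appendix

\section{Walks in Block Diagonally Dominant Matrices}\label{app:bdd}

We begin with our substitute for the triangle inequality. Its proof is the standard dilation of a contraction to an isometry.

\begin{fact}\label{fact:triangle}
For contractions $A,B$ and vectors $x,y,z\in\mathbb{C}^r$,
\[
\sqrt{q_{AB}(x,z)}\le\sqrt{q_A(x,y)}+\sqrt{q_B(y,z)} .
\]
\end{fact}
\begin{proof}
Let $a=(\|x\|^2-\|A^*x\|^2)^{1/2}$ and $b=(\|z\|^2-\|Bz\|^2)^{1/2}$. The three square roots are the pairwise distances between the points $(A^*x,a,0)$, $(y,0,0)$ and $(Bz,0,b)$ of $\mathbb{C}^{r+2}$.
\end{proof}

Let $M$ be a network without isolated vertices, let $F$ be light, and let $C=V\setminus F$. The matrix $T_v=d_vM_{vv}^{-1}$ is a positive definite contraction. A \emph{terminal walk} is an oriented walk $p=(v_0,e_1,v_1,\dots,e_t,v_t)$ of length $t=|p|\ge1$ whose two ends lie in $C$ and whose other vertices lie in $F$. Vertices and edges may repeat. With each edge oriented along the walk, define
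\[
\pi(p)=\frac{w_{e_1}\cdots w_{e_t}}{d_{v_1}\cdots d_{v_{t-1}}},\qquad
A_p=A_{e_1}T_{v_1}A_{e_2}\cdots T_{v_{t-1}}A_{e_t},\qquad
q_p(x)=q_{A_p}(x_{v_0},x_{v_t}).
\]
If $v_0\ne v_t$, then $q_p$ is the form of an edge of weight one. If $v_0=v_t$, it is a positive semidefinite diagonal block. The \emph{random walk} on $M$ leaves $v$ along $e$ with probability $w_e/d_v$.

\begin{lemma}\label{lem:expansion}
$M_{FF}$ is invertible, and $\Sc(M,F)=X_{CC}+\frac12\sum_p\pi(p)q_p$, where the sum is over all terminal walks. In particular, $\Sc(M,F)$ is bDD.
\end{lemma}
\begin{proof}
Write $M=G-W$, where $G$ is the block diagonal part of $M$. Then $W_{uv}$ is the sum of $w_eA_e$ over the edges from $u$ to $v$, and $G_{vv}^{-1}=T_v/d_v$. In each block row of $G_{FF}^{-1}W_{FF}$ the norms of the blocks sum to at most $1/5$. So $M_{FF}^{-1}=\sum_{j\ge0}(G_{FF}^{-1}W_{FF})^jG_{FF}^{-1}$. Substituting this series into the Schur complement gives
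\[
\Sc(M,F)(x_C)=X_{CC}(x_C)+\sum_{c\in C}d_c\|x_c\|^2-\re\sum_p\pi(p)\,x_{v_0}^*A_px_{v_t},
\]
where the walks of length one come from $W_{CC}$.

For $p$ starting at $c$, the number $\pi(p)/d_c$ is the probability that the random walk from $c$ follows $p$. This walk returns to $C$ almost surely, so $\sum_{p:v_0=c}\pi(p)=d_c$. Reversing $p$ preserves $\pi(p)$. Hence $\sum_cd_c\|x_c\|^2=\frac12\sum_p\pi(p)(\|x_{v_0}\|^2+\|x_{v_t}\|^2)$, which proves the formula. Finally, a convergent sum of bDD matrices is bDD.
\end{proof}

\section{Schur Complement Chains}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Consider one step, and drop the subscript $j$ from $M_j,F_j,\eps_j,\ell_j$. Let $C$ be the complement of $F$ in this network, and $S=\Sc(M,F)$. Let $L$ be the sum of the $Y_e$ over edges with both ends in $F$. Then $\Delta=M_{FF}-L$ is block diagonal, with $\Delta_{vv}=X_v+(d_v-d_v^F)I\succeq\frac45d_vI$. Also $L(y)\le2\sum_{v\in F}d_v^F\|y_v\|^2\le\frac12\Delta(y)$. Thus
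\begin{equation}\label{eq:split}
0\preceq L\preceq\tfrac12\Delta,\qquad\Delta\preceq M_{FF}\preceq\tfrac32\Delta .
\end{equation}
Define
\[
J=-\Delta^{-1}L,\qquad P=-(I+J+\dots+J^{\ell-1})\Delta^{-1}M_{FC}.
\]
Fix $x$, and let $h$ be as in \eqref{eq:energy}. Since $M_{FF}=\Delta(I-J)$, we have $-\Delta^{-1}M_{FC}x_C=(I-J)h$, and so $h-Px_C=J^\ell h$. The matrix $K=\Delta^{-1/2}L\Delta^{-1/2}$ has its eigenvalues in $[0,1/2]$. With $z=\Delta^{1/2}h$,
\[
\|h-Px_C\|_{M_{FF}}^2=z^*K^{2\ell}(I+K)z\le3\cdot4^{-\ell}z^*Kz=3\cdot4^{-\ell}L(h)\le(\eps/2)^2S(x_C).
\]
The last inequality uses $L(h)\le M(h,x_C)=S(x_C)$ and $2^{-\ell}\le\eps/4$.

Now compare \eqref{eq:energy} with
\[
\widehat M(x)=\|x_F-Px_C\|_{M_{FF}}^2+S(x_C).
\]
By the triangle inequality, $M(x)^{1/2}$ and $\widehat M(x)^{1/2}$ differ by at most $(\eps/2)S(x_C)^{1/2}$. Both are at least $S(x_C)^{1/2}$, so $M\approx_\eps\widehat M$. Replacing $S$ by the network $M_j'$ costs another $\eps$.

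We restore the subscripts. Define $(Ux)_{F_j}=x_{F_j}-P_jx_{C_j}$, and $(Ux)_v=x_v$ for each vertex $v$ that was set aside. This $U$ is unit upper triangular. Applying the above estimate to the steps in turn shows that the original network is approximated, with error $2\sum_j\eps_j$, by
\[
\sum_j\|(Ux)_{F_j}\|^2_{(M_j)_{F_jF_j}}+\sum_{v\text{ set aside}}X_v(x_v),
\]
where $X_v$ is the block recorded for $v$. By \eqref{eq:split}, replacing all the matrices $(M_j)_{F_jF_j}$ by $\Delta_j$ at once costs only $\ln(3/2)$. The result is $D(Ux)$, where $D$ consists of the $\Delta_j$ and the recorded blocks.

To apply $U^{-1}$ to $y$, perform $y_{F_j}\gets y_{F_j}+P_jy_{C_j}$ from the last step to the first. To apply $U^{-*}$, perform $y_{C_j}\gets y_{C_j}+P_j^*y_{F_j}$ from the first step to the last. Multiplying by $P_j$ or $P_j^*$ takes $O(\ell_j)$ sparse matrix-vector products, each with $O(m_j)$ work and $O(\log n)$ depth. This proves (a).

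A block $(P_j)_{vc}$ can be nonzero only if there is a walk from $v$ to $c$ of length at most $\ell_j$ that stays in $F_j$ until its last vertex. There are at most $(g+1)^{\ell_j}$ such walks from $v$, which proves (b).
\end{proof}

\section{Finding Light Subsets}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
Put each vertex of $V'$ into a set $R$ independently with probability $1/10$. The set $F=\{v\in R:d_v^R\le d_v/5\}$ is light, and
\[
|F|\ge f(R):=\sum_{v\in R}\big(1-5d_v^R/d_v\big),\qquad
\E f(R)\ge\Big(\frac1{10}-\frac5{100}\Big)|V'|=\frac{|V'|}{20}.
\]
As $f(R)\le|V'|$, a trial gives $|F|\ge|V'|/40$ with probability at least $1/40$. We run $O(\log n)$ trials in parallel, each with $O(m)$ work. For the deterministic version, apply the method of conditional expectations to $f$, which is a quadratic polynomial in the indicators of $R$.
\end{proof}

\section{Vertex Sparsification by Random Walks}\label{app:walk}

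\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $C=V\setminus F$ and $S=\Sc(M,F)$. We first share the diagonal part $X$ among the edges. For $e=(u,v)$, let
\[
\Yh_e(x)=Y_e(x)+\frac{w_e}{d_u}X_u(x_u)+\frac{w_e}{d_v}X_v(x_v),\qquad
\sigma_e=\tau_e+\frac{w_e}{d_u}+\frac{w_e}{d_v}.
\]
Then $\sum_e\Yh_e=M$ and $\Yh_e\preceq\sigma_eM$, and the sum of the $\sigma_e$ is $\sigma=\tau+\nu$.

\paragraph{One inequality for walks.}
Since $I-T_v=X_v(d_vI+X_v)^{-1}\preceq X_v/d_v$, we have
\[
q_{T_v}(x_v,x_v)=2x_v^*(I-T_v)x_v\le2X_v(x_v)/d_v .
\]
Let $p$ be a terminal walk of length $t$. Apply Fact~\ref{fact:triangle} along the $2t-1$ factors of $A_p$, and then the Cauchy--Schwarz inequality. For every $x$ defined on all of $V$,
\begin{equation}\label{eq:key}
q_p(x)\le(2t-1)\Bigg(\sum_{j=1}^t\frac{Y_{e_j}(x)}{w_{e_j}}+\sum_{j=1}^{t-1}\frac{2X_{v_j}(x_{v_j})}{d_{v_j}}\Bigg)
\le2t\sum_{j=1}^t\frac{\Yh_{e_j}(x)}{w_{e_j}} .
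\end{equation}
The second step holds because each interior vertex lies between two consecutive edges of $p$. Put $\rho(p)=\sum_j\sigma_{e_j}/w_{e_j}$. The right side of \eqref{eq:key} is at most $2t\rho(p)M(x)$, and the left side depends only on $x_C$. Minimizing over $x_F$ gives
\begin{equation}\label{eq:small}
q_p\preceq2|p|\,\rho(p)\,S .
\end{equation}

\paragraph{Long walks are negligible.}
To \emph{extend} an edge $e$, orient it at random and run independent random walks from its two ends until they are in $C$. An end that is already in $C$ takes no step. The result is a terminal walk with a marked position. If $e$ is the $j$th edge of $p$, then multiplying the transition probabilities gives
\begin{equation}\label{eq:extend}
\Pr[\text{extending $e$ yields $p$, with position $j$ marked}]=\frac{\pi(p)}{2w_{e}} .
\end{equation}
Since $F$ is light, each of the two walks takes more than $a$ steps with probability at most $5^{-a}$, for every integer $a\ge0$. So the extension has length at least $s$ with probability at most $2\cdot5^{-(s-3)/2}$. As $\sqrt5>2$, its length $t$ satisfies $\E[2t\,\mathbf 1_{t>\ell}]=O(2^{-\ell})$, uniformly in $e$. We choose the constant $c_0$ in $\ell(\eps)$ so that this expectation is at most $\eps/4$.

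Let $S_\ell=X_{CC}+\frac12\sum_{|p|\le\ell}\pi(p)q_p$. By Lemma~\ref{lem:expansion}, \eqref{eq:key} and \eqref{eq:extend},
\[
S(x_C)-S_\ell(x_C)\le\sum_{|p|>\ell}\ \sum_{j=1}^{|p|}\frac{\pi(p)}{2w_{e_j}}\,2|p|\,\Yh_{e_j}(x)
=\sum_e\Yh_e(x)\,\E[2t\,\mathbf 1_{t>\ell}\mid e]\le\frac\eps4M(x).
\]
Minimizing over $x_F$ once more gives
\begin{equation}\label{eq:trunc}
(1-\eps/4)S\preceq S_\ell\preceq S .
\end{equation}

\paragraph{The procedure.}
\textsc{WalkSchur} draws $N=\lceil c\,\ell\sigma\eps^{-2}\log n\rceil$ independent samples, for a large constant $c$. For each one it picks an edge $e$ with probability $\sigma_e/\sigma$ and extends it to a walk $p$. If the length exceeds $\ell$, it abandons the walk and sets $Z=0$. Otherwise it sets
\[
Z=\frac{\sigma}{N\rho(p)}\,q_p .
\]
It returns $M'=X_{CC}+Z_1+\dots+Z_N$. Samples from closed walks join the diagonal part, and the other nonzero samples are the edges of $M'$.

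By \eqref{eq:extend}, a sample yields $p$ with probability
\[
\sum_j\frac{\sigma_{e_j}}\sigma\cdot\frac{\pi(p)}{2w_{e_j}}=\frac{\pi(p)\rho(p)}{2\sigma}.
\]
Therefore $\E M'=S_\ell$. By \eqref{eq:small} and \eqref{eq:trunc}, every sample satisfies
\[
Z\preceq(2\ell\sigma/N)\,S\preceq(4\ell\sigma/N)\,S_\ell .
\]
Theorem~\ref{thm:chernoff} with $\delta=\eps/4$ now shows that, with high probability,
\[
(1-\eps/4)^2S\preceq M'\preceq(1+\eps/4)S .
\]
In that case $M'\approx_\eps S$ and $S\preceq2M'$. So assigning $4\ell\sigma/N$ to each edge of $M'$ gives a certificate, of mass at most $4\ell\sigma$.

After sorting the edges and computing prefix sums of their weights and of the $\sigma_e$, each random choice is a binary search. A sample makes $O(\ell)$ choices, and the samples are drawn in parallel. This gives the stated work and depth.
\end{proof}

\section{Estimating Leverage Scores by Undersampling}

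For $Y,H\succeq0$, define $\lev(Y,H)=\lim_{\xi\downarrow0}\tr\big(Y(H+\xi I)^{-1}\big)$. This is infinite unless $\ker H\subseteq\ker Y$. When finite, it equals $\tr(YH^+)$, the trace of $Y$ in an $H$-orthonormal basis of the quotient by $\ker H$, and then $Y\preceq\lev(Y,H)H$. It decreases as $H$ increases, and is unchanged when the same invertible congruence is applied to $Y$ and $H$. If $\sum_eY_e\preceq H$, then $\sum_e\lev(Y_e,H)$ is at most the order of $H$. Finally,
\begin{equation}\label{eq:loo}
\min\{1,\lev(Y,H)\}\le2\lev(Y,H+Y).
\end{equation}
Indeed, if $H\succ0$ and $H^{-1}Y$ has eigenvalues $\theta_i$ with sum $\theta$, then $\lev(Y,H+Y)=\sum_i\theta_i/(1+\theta_i)\ge\theta/(1+\theta)$. The general case follows by taking limits.

The next lemma is a block version of the uniform sampling theorem of \cite{CLMMPS}. Following the approach of \cite{ACSZ}, we reveal a random order once forwards and once backwards.

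\begin{lemma}\label{lem:half}
For $M$ and $H$ as in Lemma~\ref{lem:certify} and any $s>0$, with probability at least $1-\exp(-s)$,
\[
\sum_{e\in E}\min\{1,\lev(Y_e,H)\}\le49r\nu+24s .
\]
\end{lemma}
\begin{proof}
We may assume $m\ge2$. Let $e_1,\dots,e_m$ be a uniformly random order of the edges. Let $H_t=X+\sum_{j\le t}Y_{e_j}$ and $h=\lfloor m/2\rfloor$, so that we may take $H=H_h$. The edges of $H$ contribute at most $r\nu$ to the sum. Let $\Phi$ be the contribution of the others. Define
\[
z_t=\min\{1,\lev(Y_{e_t},H_{t-1})\},\qquad Z=\sum_{h/2<t\le h}z_t .
\]
This sum has at least $m/6$ terms, and the sum of $1/t$ over the same range is at most $1$.

\emph{Forwards.} Let $\mu_t=\E[z_t\mid e_1,\dots,e_{t-1}]$. For $t\le h$, every edge outside $H$ is a candidate for $e_t$, and $H_{t-1}\preceq H$. Hence $\mu_t\ge\Phi/m$ for every outcome. Since $\exp(-z)\le1-z/2$ on $[0,1]$, we have $\E[\exp(\mu_t/2-z_t)\mid e_1,\dots,e_{t-1}]\le1$. Iterating gives
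\[
\E\exp(\Phi/12-Z)\le\E\exp\Big(\sum_{h/2<t\le h}(\mu_t/2-z_t)\Big)\le1 .
\]

\emph{Backwards.} Given $e_{t+1},\dots,e_m$, the matrix $H_t$ and all $z_{t'}$ with $t'>t$ are determined, and $e_t$ is uniform among the $t$ edges of $H_t$. By \eqref{eq:loo}, the conditional mean of $z_t$ is at most $2r\nu/t$. Since $\exp(z)\le1+2z$ on $[0,1]$, iterating gives $\E\exp(Z)\le\exp(4r\nu)$.

By Cauchy--Schwarz, the two estimates give $\E\exp(\Phi/24)\le\exp(2r\nu)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:certify}]
We estimate the scores with random projections, as in \cite{SS}. Let $Q=U^*DU$ come from the chain for $H$, so that $H/3\preceq Q\preceq3H$. Let $\Pi$ be the orthogonal projection onto $\ker D$. Draw independent standard complex Gaussian vectors $g_0,\dots,g_s$, where $s=\Theta(\log n)$, and compute
\[
y_0=U^{-1}\Pi g_0,\qquad y_j=U^{-1}(D^+)^{1/2}g_j\quad(1\le j\le s).
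\]
We have $\lev(Y_e,Q)=\lev(U^{-*}Y_eU^{-1},D)$. Almost surely, this is infinite exactly when $Y_e(y_0)\ne0$. For those edges set $\tau_e=1$.

For any other edge, $Y_e(y_j)=g_j^*B_eg_j$, where $B_e\succeq0$ has rank at most $2r$ and trace $\lev(Y_e,Q)$. The average $\bar y_e=\frac1s\sum_{j=1}^sY_e(y_j)$ is therefore the sum of the nonzero eigenvalues of $B_e$, each multiplied by an average of $s$ independent exponential variables of mean one. By the scalar Chernoff bound and a union bound, all these multipliers, for all edges, lie in $[1/2,2]$ with high probability. Then $\bar y_e$ is within a factor $6$ of $\lev(Y_e,H)$. Set $\tau_e=\min\{1,6\bar y_e\}$.

For every edge we now have
\[
\min\{1,\lev(Y_e,H)\}\le\tau_e\le36\min\{1,\lev(Y_e,H)\}.
\]
If $\tau_e=1$, then $Y_e\preceq\tau_eM$ trivially. Otherwise $Y_e\preceq\lev(Y_e,H)H\preceq\tau_eM$. So the $\tau_e$ form a certificate, and Lemma~\ref{lem:half} bounds its mass. Each $Y_e(y_j)$ takes constant work to evaluate.
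\end{proof}

\section{Recursive Construction of Schur Complement Chains}\label{app:recursion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write the input as a network with at most $m$ edges, and run $\textsc{Construct}(M,0)$. Assume for now that no randomized subroutine fails. Each call made in step 2 or step 5 receives at most $n_{i+k}$ vertices, as required. A call that passes step 1 has $n_i\ge2$. So all levels and labels are $O(\log n)$, and all $\ell_j$ are $O(\lambda)$. The count of calls below shows that the recursion terminates, and by induction every call returns a chain for its input.

\paragraph{Sizes.}
Put $s_i=(i+1)^5n_i\log n$, and note that $\sum_{i'\ge i}s_{i'}=O(s_i)$. Consider a call at level $i$ that reaches step 3. Since $\log n\le n_i+i\le(i+1)n_i$, its certificate has mass $\tau=O((i+1)n_i)$. By Lemma~\ref{lem:walk}, each elimination multiplies $\tau+n_i$ by at most $4\ell_j+1=O(\lambda)$. Also $\eps_j^{-2}\le100k^4(i+1)^4$ for $j<i+k$. Hence every elimination in step 4 draws at most $\lambda^{O(k)}s_i$ samples, and creates at most that many edges.

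It follows that the input of every call at a level $i>0$ has at most $\lambda^{O(k)}s_i$ edges. Indeed, a call made in step 5 has at most $\lambda^{O(k)}s_{i-k}\le\lambda^{O(k)}s_i$ edges, one made in step 2 has at most $n_i/2$, and one made in step 3 has fewer than its caller.

\paragraph{The number of calls.}
The calls at level $i$ fall into \emph{runs}, in which each call makes the next in step 3. The number of edges halves along a run, and the run ends once this number is at most $n_{i+k}/2$. So a run at a level $i>0$ has length at most
\[
2+\log_2\big(2\lambda^{O(k)}s_i/n_{i+k}\big)\le\kappa,\qquad\text{where }\kappa=O(\lambda).
\]
The single run at level $0$ has length $\kappa_0=O(\lambda+\log(1+m/n))$. Each call starts at most one run at the next level. Therefore there are at most $\kappa_0\kappa^a$ calls at level $ak$. The total number of calls is at most
\begin{equation}\label{eq:calls}
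\kappa_0\kappa^{O(\log n/k)}=\exp\big(O(\log n\cdot\log\lambda/\sqrt\lambda)\big)=n^{o(1)} .
\end{equation}
These counts are valid up to the first failure of a subroutine. Each call invokes $O(k)$ randomized subroutines, and each of those succeeds with high probability given the past. By a union bound, with high probability none fails.

\paragraph{Applying a chain.}
Consider the chain returned by a call at level $i$ whose input has $m'$ edges. By Lemma~\ref{lem:chain}(a) and the size bounds, applying $U^{-1}$ or $U^{-*}$ takes work
\begin{equation}\label{eq:apply}
\lambda^{O(k)}s_i\quad\text{if }i>0,\qquad\qquad O(m')+\lambda^{O(k)}s_0\quad\text{if }i=0 .
\end{equation}
For $i=0$ we used that only the step labelled $0$ can involve more than $\lambda^{O(k)}s_0$ edges, and that $\ell_0=O(1)$. There are $O(\log n)$ steps, so the depth is $O(\lambda\log^2n)$.

\paragraph{Work and depth of the construction.}
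The random half in step 3 can be drawn by sorting random keys. By Lemmas~\ref{lem:light}, \ref{lem:walk} and \ref{lem:certify}, a call uses polylogarithmic depth and $O(\log n)$ times the work in \eqref{eq:apply}, apart from its recursive calls. With \eqref{eq:calls}, the total depth is $n^{o(1)}$.

The edge counts $m'$ at level $0$ sum to at most $2m$. So the total work is at most
\[
O(m\log n)+\kappa_0\,\lambda^{O(k)}\,n\log^2n\sum_{a\ge0}(ak+1)^5(\kappa\beta^k)^a .
\]
Since $\kappa\beta^k=O(\lambda)\exp(-\Omega(\sqrt\lambda))\le1/2$ for large $n$, the sum is $O(k^5)$. The second term is thus $\kappa_0\,n\log^{2+o(1)}n$. If $m\le n\log^3n$, then $\kappa_0=O(\lambda)$ and this term is $n\log^{2+o(1)}n$. Otherwise $\kappa_0=O(\log n)$, and it is $n\log^{3+o(1)}n=O(m\log n)$.

\paragraph{The solver.}
Let $Q=U^*DU\approx_{3/4}M$ come from the final chain, and put $W=U^{-1}D^+U^{-*}$. Then $QWQ=Q$, and $Q$ has the same range as $M$. Therefore $M^{1/2}WM^{1/2}=M^{1/2}Q^+M^{1/2}$, whose eigenvalues on that range lie in $[1/3,3]$. Starting from $\tilde x=0$, iterate
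\[
\tilde x\gets\tilde x+\tfrac13W(b-M\tilde x).
\]
If $Mx=b$, each iteration multiplies $M^{1/2}(\tilde x-x)$ by $I-\frac13M^{1/2}WM^{1/2}$, and so shrinks its norm by a factor of $8/9$ or better. Hence $O(\log(1/\eps))$ iterations suffice. By \eqref{eq:apply}, each takes $O(m+n\log^{1+o(1)}n)$ work and $O(\log^2n\log\log n)$ depth.
\end{proof}

\section{Linear-Sized Approximate Inverses}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:cholesky}]
To \emph{sparsify} a network with error $\eps$, apply Theorem~\ref{thm:bss} to its edge terms $Y_e$ and leave $X$ unchanged. If $\nu$ vertices are not isolated, the result is an $\eps$-approximation with $O(\nu/\eps^2)$ edges and the same isolated vertices.

Sparsify $M$ with error $\eps_0$, and build a chain for the result with labels $j=1,2,\dots$ as follows. Suppose $M_j$ has $\nu_j$ vertices and $O(\nu_j/\eps_{j-1}^2)=O(\nu_jj^4)$ edges. At least half of its vertices meet at most $g_j=O(j^4)$ edges. Among them, Lemma~\ref{lem:light} finds a light set $F_j$ of size at least $\nu_j/80$. Compute $\Sc(M_j,F_j)$ exactly. It is bDD by Lemma~\ref{lem:expansion}, so we can write it as a network and sparsify it with error $\eps_j$ to get $M_j'$. The next network then satisfies the assumption for $j+1$.

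We have $\nu_j\le(79/80)^{j-1}n$, so there are $O(\log n)$ steps. The chain and the explicit factors $U,D$ of Lemma~\ref{lem:chain} are computed in deterministic polynomial time. The total error is at most $\eps_0+\ln(3/2)+2\sum_{j\ge1}\eps_j<3/4$. By Lemma~\ref{lem:chain}(b), the number of nonzero blocks of $U$ is at most
\[
n+\sum_{j\ge1}\nu_j(g_j+1)^{\ell_j}\le n+n\sum_{j\ge1}\exp\Big(O(\log^2(j+1))-\frac{j-1}{80}\Big)=O(n).
\]
With the $P_j$ stored explicitly, substitution in $U$ or $U^*$ takes one sparse matrix-vector product per step. This is $O(n)$ work and $O(\log^2n)$ depth in all.

It remains to make $D$ diagonal. Factor each block as $D_{vv}=R_v^*\Lambda_vR_v$, with $R_v$ unit upper triangular and $\Lambda_v\succeq0$ diagonal. Replace $D_{vv}$ by $\Lambda_v$, and multiply block row $v$ of $U$ on the left by $R_v$. This preserves $U^*DU$, the block sparsity of $U$, and the cost bounds.
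\end{proof}

\end{document}
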